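# Neural networks for NCPs without the $P_0$ property: one extra neuron removes the spurious attractors of a coercive subanalytic merit function

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C33, 37N40, 65K10

**Keywords:** Complementarity problem, Merit function, Neural network, Global convergence, Łojasiewicz inequality

**Abstract.** Steepest-descent neural networks for nonlinear complementarity problems (NCPs) can be trapped at nonsolutions unless the mapping has a property such as $P_0$. We show that one additional neuron removes this obstruction. From a coercive, subanalytic and sufficiently smooth merit function we construct, by a formula independent of the problem, an energy in one more variable whose stationary points are solutions or strict saddles. If the merit function has a zero, every steepest-descent trajectory converges, and the limit is a solution for an open set of initial states of full measure. The same holds for gradient descent with a small constant step. This covers every solvable NCP with a real analytic mapping, provided that the mapping is an $R_0$-function or a bound on one solution is known. For affine mappings the convergence to a solution is exponential. Examples show that neither the extra neuron nor the exceptional null set can be dispensed with. A second network, which has two extra neurons and is not of gradient type, converges from every initial state for every solvable NCP with a $C^2$ mapping. No bound on the convergence time is claimed.

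## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with
$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0 .$$
Optimality conditions and many equilibrium models have this form [2]. A standard approach is to minimize a merit function, that is, a nonnegative function whose zeros are the solutions. Descent methods reach only stationary points, so the approach depends on conditions under which these are solutions. For the Fischer–Burmeister merit function it suffices that $F$ be a $P_0$-function [3], and an exact pointwise condition is given in [4]. The steepest-descent neural networks of [5,6] inherit this restriction.

Alcantara and Chen [1] built two networks from the smoothing functions of Haddou and Maheux [7]. Their first network keeps the smoothing parameter fixed, and is globally asymptotically stable when $F$ is both a $P_0$-function and an $R_0$-function. Their second network treats the smoothing parameter as an additional neuron and performs steepest descent in $n+1$ variables. It solved several non-$P_0$ test problems, but its stability theory is local, and [1, Example 5.4] shows it converging to a nonsolution. This raises the question that we answer here. Can a steepest-descent network with one additional neuron solve NCPs globally, with no hypothesis of $P_0$ type?

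Several other routes beyond the $P_0$ class are known. Probability-one homotopies [8] require a condition that keeps the homotopy path bounded. Tunneling and filled functions [9] modify the merit function each time a local minimizer is met. Benaïm and Miclo [10] proved that gradient descent with noise proportional to the square root of the objective converges almost surely to a zero of a nonnegative Morse function on a compact manifold, when the noise is weak enough. None of these is steepest descent on one fixed energy.

The closest results come from machine learning. Liang, Sun, Lee and Srikant [11] and Kawaguchi and Kaelbling [12] showed that special added units eliminate all nonglobal local minimizers of a training loss. However, as pointed out in [12,13], those minimizers are only moved to infinity: the added parameters can diverge while the original variables remain trapped. Such escapes were excluded in [14] for particular overparametrized models. We know of no earlier construction that excludes both traps and escapes for a general analytic objective.

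In this paper, we give such a construction for coercive subanalytic merit functions (Theorem 4.1). Consequently, the $P_0$ hypothesis is not needed for almost global convergence when $F$ is real analytic and either $F$ is an $R_0$-function or a bound on one solution is known (Corollary 4.1). Solutions may be degenerate and need not be isolated. If the gradient structure is given up, a second extra neuron yields convergence from every initial state for every solvable NCP with $F\in C^2$ (Theorem 4.2).

The additional neuron runs through a sequence of stages, each with its own trial point and smoothing parameter. Every stage contains a slab in which the neuron advances only if the merit function is small or $x$ is near the trial point. When the trial point is close to a solution, both alternatives mean that the merit function is small. The Łojasiewicz inequality then shows that the energy is exhausted before the slab is crossed. The main difficulty is to build these barriers without creating new local minimizers.

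Driving a dense search by an auxiliary state is an idea from universal adaptive control [15], and our second network uses space-filling curves, as in [16]. Both networks contain an exhaustive search, so our results concern convergence and not efficiency. Even the linear problem is NP-complete [17].

Section 2 collects facts on merit functions and steepest descent. The energy is constructed in Section 3, and the networks are analyzed in Section 4. Section 5 gives examples that delimit the results, and Section 6 concludes.

Throughout, $\mathrm{SOL}(F)$ is the solution set of NCP($F$), $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. A function is coercive if its sublevel sets are bounded. A null set is a set of Lebesgue measure zero.

## 2. Merit functions and steepest descent

We work with a general function $\Psi$ and write $S:=\Psi^{-1}(0)$.

**Assumption 1.** $\Psi:\mathbb R^n\to[0,\infty)$ is differentiable and $\nabla\Psi$ is locally Lipschitz.

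**Assumption 2.** $\Psi$ is coercive, subanalytic, and of class $C^2$ on $\mathbb R^n\setminus S$.

Assumption 1 has two standard consequences. On each bounded set there is a constant $C$, and for each $z\in S$ there is a constant $L$, such that
$$\|\nabla\Psi(x)\|^2\le C\,\Psi(x),\qquad\text{and}\qquad \Psi(x)\le L\|x-z\|^2\ \text{ if } \|x-z\|\le2 . \tag{2.1}$$

For NCP($F$) we use the Fischer–Burmeister function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$, which satisfies [18]
$$(2-\sqrt2)\,|\min\{a,b\}|\le|\phi(a,b)|\le(2+\sqrt2)\,|\min\{a,b\}| . \tag{2.2}$$
For $R\in(0,\infty]$, define
$$\Psi_R(x):=\Big(\sum_{i=1}^n\phi(x_i,F_i(x))^4+\sum_{i=1}^n(x_i-R)_+^4\Big)^{1/2}, \tag{2.3}$$
where the second sum is absent if $R=\infty$. Its zeros are the solutions with $\max_i x_i\le R$.

Recall that $F$ is an $R_0$-function if every sequence with $\|x^k\|\to\infty$, along which the negative parts of $x^k$ and $F(x^k)$ are $o(\|x^k\|)$, has a subsequence on which $x_i^k\to\infty$ and $F_i(x^k)\to\infty$ for some $i$ (cf. [1, Definition 4.1]).

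**Lemma 2.1.** *Let $F$ be of class $C^2$. Then $\Psi_R$ satisfies Assumption 1. It also satisfies Assumption 2 if $F$ is real analytic or semialgebraic, and either $R<\infty$ or $F$ is an $R_0$-function.*

**Proof.** Write $\Psi_R(x)=N(x,F(x))$, where $N=\|y\|$ and the components $y_l$ of $y$ are the functions $\phi(a_i,b_i)^2$ and $(a_i-R)_+^2$. Since $\phi$ is positively homogeneous and smooth away from the origin, each $y_l^2$ is $C^2$ and each $y_l$ has a Lipschitz gradient. Moreover, $\|\nabla y_l\|^2\le Cy_l\le CN$.

Hence, on $\{N>0\}$, the function $N$ is $C^2$, $\|\nabla N\|=O(\sqrt N)$, and
$$\|\nabla^2N\|=O\Big(1+\sum_l\|\nabla y_l\|^2/N\Big)=O(1).$$
Since $\sqrt N$ is Lipschitz, $N$ has zero gradient on $\{N=0\}$. Thus $\nabla N$ is Lipschitz everywhere, which gives the required smoothness of $\Psi_R$. Subanalyticity follows because $N$ is semialgebraic.

Suppose that $\Psi_R(x^k)$ is bounded. By (2.2), each $\min\{x_i^k,F_i(x^k)\}$ is bounded, so $x^k$ and $F(x^k)$ are bounded below. If $R<\infty$, then $x^k$ is also bounded above. If $F$ is an $R_0$-function, then no subsequence can satisfy $\|x^k\|\to\infty$. □

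Exponential convergence to $z\in S$ will follow from the inequality
$$\|\nabla\Psi(x)\|\ge c\sqrt{\Psi(x)}\qquad\text{for some } c>0 \text{ and all } x \text{ near } z. \tag{2.4}$$

**Lemma 2.2.** *Let $F$ be of class $C^2$ and let $\Psi_R(z)=0$. Then $\Psi_R$ satisfies (2.4) in each of the following cases:*

(i) *$F$ is affine.*

(ii) *There is $C$ such that $\|x-z\|\le C\|\min\{x,F(x)\}\|$ for all $x$ near $z$.*

**Proof.** Let $f=\sqrt{\Psi_R}$. If (2.4) fails, there are $x^k\to z$ with $\varepsilon_k:=f(x^k)>0$ and $\nabla f(x^k)\to0$. Let $\ell$ range over the functions $x_i$, $F_i(x)$ and, if $R<\infty$, $R-x_i$. By (2.2), each ratio $\ell(x^k)/\varepsilon_k$ is bounded below. After passing to a subsequence, it is bounded for $\ell$ in some set $J$ and tends to $+\infty$ otherwise. For each $i$, at least one of $x_i$ and $F_i$ belongs to $J$. Every $\ell\in J$ vanishes at $z$.

There are vectors $d^k=O(\varepsilon_k)$ with
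$$\langle\nabla\ell(x^k),d^k\rangle=\ell(x^k)+o(\varepsilon_k)\qquad\forall \ell\in J .$$
In case (ii), take $d^k=x^k-z$. In case (i), the system without the error term has a fixed matrix and is solved by $x^k-z$, so take its solution of least norm.

We claim that each summand $T$ in (2.3) satisfies
$$\langle\nabla T(x^k),d^k\rangle=4T(x^k)+o(\varepsilon_k^4).$$
If all arguments of $T$ belong to $J$, this is Euler's identity. If $T=(x_i-R)_+^4$ and $R-x_i\notin J$, then $T$ vanishes near $x^k$. In the remaining case, $T=\phi(a,b)^4$ with $a=O(\varepsilon_k)$ and $b/\varepsilon_k\to\infty$. Then $|\partial_b\phi|\le a^2/(2b^2)$, so the derivative of $\phi$ along $d^k$ is
$$a\,\partial_a\phi+o(\varepsilon_k)=\phi-b\,\partial_b\phi+o(\varepsilon_k)=\phi+o(\varepsilon_k).$$
This proves the claim.

Summation gives $\langle\nabla f(x^k),d^k\rangle=\varepsilon_k(1+o(1))$, which contradicts $\nabla f(x^k)\to0$. □

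Now let $f:\mathbb R^d\to[0,\infty)$ have a $\Lambda$-Lipschitz gradient. Fix either $\rho>0$ or $h\in(0,1/\Lambda)$. An *orbit* of $f$ is, correspondingly, a solution of $\dot w=-\rho\nabla f(w)$ or a sequence $w^{k+1}=w^k-h\nabla f(w^k)$. In the second case,
$$f(w^{k+1})\le f(w^k)-\tfrac h2\|\nabla f(w^k)\|^2. \tag{2.5}$$
A *strict saddle* is a stationary point near which $f$ is $C^2$ and at which $\nabla^2f$ has a negative eigenvalue. The following facts are known.

**Lemma 2.3.**

(i) *If $g$ is $C^1$ and subanalytic, then every point $w^*$ has a neighborhood on which $\|\nabla g\|\ge c\,|g-g(w^*)|^\nu$ for some $c>0$ and $\nu\in(0,1)$.*

(ii) *If $f$ is subanalytic, then every bounded orbit converges to a stationary point.*

(iii) *The initial states whose orbit converges to a strict saddle form a null set.*

**Proof.** Part (i) is the Łojasiewicz inequality [19,20]. For (ii), see [20] in continuous time and [21] in discrete time.

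For (iii), we recall the argument of [23,24], since $f$ need not be $C^2$ everywhere. Let $G$ be the time-one map or the iteration map. It is a bi-Lipschitz homeomorphism. Near a strict saddle it is a $C^1$ diffeomorphism whose derivative at the saddle has an eigenvalue greater than one. By the center-stable manifold theorem [22, Theorem III.7], the saddle has an open neighborhood $B$ such that the points whose forward $G$-orbit stays in $B$ form a null set $D$. Countably many such neighborhoods cover all strict saddles. The initial states in question lie in the union of the corresponding null sets $G^{-k}(D)$, $k\ge0$. □

We also need the usual length estimate, in a form that allows the orbit to leave and re-enter a set.

**Lemma 2.4.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that $\varphi'(f(w))\|\nabla f(w)\|\ge1$ for all $w$ in a Borel set $\Sigma$. Then the length travelled in $\Sigma$ by the orbit from $w^0$ is at most $2\varphi(f(w^0))$. In discrete time, this means the total length of the steps that start in $\Sigma$.*

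**Proof.** The function $\varphi\circ f$ is nonincreasing along the orbit. In continuous time, its derivative is at most $-\|\dot w\|$ whenever $w\in\Sigma$. In discrete time, concavity and (2.5) show that it decreases by at least $\frac12\|w^{k+1}-w^k\|$ whenever $w^k\in\Sigma$. □

## 3. Designing the energy function

Assumptions 1 and 2 are in force throughout this section. Define
$$\tau(\xi):=140\int_0^\xi\big(y(1-y)\big)_+^3\,dy,\qquad \theta(u):=\int_0^u\big(1-\tau(y-\tfrac12)\big)\,dy .$$
Both functions are piecewise polynomial and $C^3$. The function $\tau$ equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between. The function $\theta$ is concave and nondecreasing, with $\theta(u)=u$ for $u\le\frac12$ and $\theta(u)=1$ for $u\ge\frac32$. In particular,
$$\tfrac23\min\{u,1\}\le\theta(u)\le\min\{u,1\}\qquad\forall u\ge0. \tag{3.1}$$
As in [1,7], $\theta(\cdot/r)$ approximates a step function when $r$ is small. Here $\theta$ attains the value $1$, which allows a design that does not depend on the Lipschitz constants of $\Psi$.

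One stage of the energy is described by the following $C^2$ function on $[0,6]\times[0,1]\times[-2,5]$:
$$\begin{aligned}m(u,v,\xi):={}&(1000-\xi^3|\xi|)\,\theta(u)+4\xi_+^3\,\tau(u-2)\\&+\frac1{100}\Big[(1-\tau(\xi))\big(v-\xi\,\tau(2-u)\big)\theta(u)+\tau(\xi)\frac u6\Big].\end{aligned} \tag{3.2}$$
The variable $u$ will be a scaled merit value, $v$ will measure the distance to a trial point, and $\xi$ is the position within the stage. The first term drives $\xi$ forward, and the second is a barrier for large $u$. The bracket pulls $x$ toward the trial point and later releases it.

**Lemma 3.1.** *For $u>0$, the following hold, where subscripts denote partial derivatives.*

(i) *$300\,\theta(u)\le m\le1100\,\theta(u)$.*

(ii) *$m_\xi<0$ if $\xi<0$ or $\xi>3$.*

(iii) *If $m_\xi=0$, then either $m_{\xi\xi}<0$, or else $\xi=0$, $u\ge2$, $m_u=0$ and $m_v>0$.*

(iv) *If $1\le\xi\le3$, then $m_v=0$ and $m_u\ge1/600$. If in addition $u\ge3$, then $m_\xi\ge0$.*

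**Proof.** Note that $\tau(u-2)\le\theta(u)$ and $u/6\le\theta(u)$ on $[0,6]$. The sum of the first two terms in (3.2) lies between $375\,\theta(u)$ and $1027\,\theta(u)$. The bracket lies between $-\theta(u)$ and $3\theta(u)$. This proves (i).

Next,
$$m_\xi=-4|\xi|^3\theta(u)+12\xi_+^2\,\tau(u-2)-\frac{1-\tau(\xi)}{100}\,\tau(2-u)\,\theta(u)+\frac{\tau'(\xi)}{100}\,B, \tag{3.3}$$
where $B=u/6-(v-\xi\tau(2-u))\theta(u)$. For $\xi<0$ this gives $m_\xi\le-4|\xi|^3\theta(u)$. For $\xi>3$ it gives $m_\xi\le4\xi^2(3-\xi)\theta(u)$. Hence (ii) holds.

For (iii), it remains to consider three cases.

*Case 1: $\xi=0$.* Here $m_\xi=-\tau(2-u)\theta(u)/100$, which vanishes only if $u\ge2$. Since $m(u,v,0)=1000+v/100$ for $u\ge\frac32$, we then have $m_u=0$ and $m_v>0$.

*Case 2: $\xi>0$ and $u\le2$.* We have $\tau'(\xi)\le140\xi^3$, and $|B|\le2\theta(u)$ wherever $\tau'(\xi)\neq0$. Thus $m_\xi\le(-4+2.8)\xi^3\theta(u)<0$.

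*Case 3: $\xi>0$ and $u>2$.* Now
$$\frac{m_\xi}{\xi^2}=-4\xi+12\,\tau(u-2)+1.4\,\xi(1-\xi)_+^3\Big(\frac u6-v\Big).$$
Both $u/6-v$ and the derivative of $\xi(1-\xi)_+^3$ lie in $[-1,1]$. The $\xi$-derivative of the right-hand side is therefore at most $-2.6$. At a zero of $m_\xi$, it follows that $m_{\xi\xi}\le-2.6\,\xi^2<0$.

Finally, for $1\le\xi\le3$,
$$m=(1000-\xi^4)\theta(u)+4\xi^3\tau(u-2)+u/600 .$$
If $u\ge3$, then $m_\xi=4\xi^2(3-\xi)$. This proves (iv). □

We now choose the smoothing parameters and the trial points. Let $r_j:=(j+1)^{-1/(n+1)}$ for $j\ge0$. Fix $q_1,q_2,\ldots\in\mathbb R^n$ such that
$$\text{every } z\in\mathbb R^n \text{ satisfies } \|z-q_j\|\le r_j \text{ for infinitely many } j. \tag{3.4}$$
For instance, let the points with $2^l\le j<2^{l+1}$ include a cubic grid centered at the origin, with $\lfloor2^{l/n}\rfloor$ points per side and spacing $2^{-(l+1)/(n+1)}/\sqrt n$. The side lengths of these grids tend to infinity, so (3.4) holds.

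Put $p_j(x):=\Psi(x)/r_j$. For $j\ge1$, define
$$u_j(x):=\theta(p_j)+\tau\Big(\frac{\|x-q_j\|^2}{r_j^2}\Big)\Big(6\,\theta\Big(\frac{p_j}6\Big)-\theta(p_j)\Big),\qquad v_j(x):=\frac{\|x-q_j\|^2}{1+\|x-q_j\|^2}.$$
By concavity of $\theta$,
$$\theta(p_j)\le u_j\le\min\{p_j,6\},\qquad u_j(q_j)\le1 . \tag{3.5}$$
The stage energies are
$$\begin{aligned}M_0(x,s)&:=\Big(300-\frac s{\sqrt{1+s^2}}\Big)\theta(\Psi(x)),&& s\le5,\\ M_j(x,s)&:=m\big(u_j(x),v_j(x),s-6j\big),&& 6j-2\le s\le6j+5,\quad j\ge1.\end{aligned}$$
From (3.1), (3.5) and Lemma 3.1(i),
$$200\,\theta(p_j)\le M_j\le1100\,\theta(p_j)\qquad\forall j\ge0. \tag{3.6}$$

**Definition 3.1.** Let $\omega_0(s):=1-\tau(s-4)$ and $\omega_j(s):=\tau(s-6j+2)-\tau(s-6j-4)$ for $j\ge1$. The *lifted energy* of $\Psi$ is
$$E(x,s):=\sum_{j\ge0}16^{-j}\,\omega_j(s)\,M_j(x,s),\qquad (x,s)\in\mathbb R^n\times\mathbb R. \tag{3.7}$$

The $\omega_j$ form a partition of unity, and $\omega_j$ vanishes wherever $M_j$ is undefined. Consecutive terms overlap only for $s\in[6j+4,6j+5]$. Observe that $E$ is a fixed function of $x$, $s$ and the number $\Psi(x)$. Evaluating $\nabla E$ requires only $\Psi$ and $\nabla\Psi$ at the current point $x$.

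**Proposition 3.1.**

(i) *$E$ is nonnegative and subanalytic, its zero set is $S\times\mathbb R$, and it is $C^2$ outside this set.*

(ii) *$\nabla E$ is bounded and globally Lipschitz.*

(iii) *Near each point of $S\times\mathbb R$, $E(x,s)=W(x,s)\Psi(x)$ for a positive $C^1$ function $W$.*

(iv) *For each $J\ge1$ there is $\varrho>\max_{j\le J}\|q_j\|$ such that, whenever $\|x\|>\varrho$ and $s\le6J$,*
$$\nabla_xE(x,s)=\sum_{j=1}^J\lambda_j(x-q_j)\quad\text{with}\quad\lambda_j\ge0,\quad \sum_j\lambda_j\le1 .$$

**Proof.** On bounded sets, $E$ is a semialgebraic $C^2$ function of $(x,s,\Psi(x))$. Together with (3.6), this gives (i).

The functions $\theta(p_j)$ and $\theta(p_j/6)$ are constant outside the compact set $\{\Psi\le9\}$. Hence $\nabla u_j$ is bounded by $O(r_j^{-1})$ and has Lipschitz constant $O(r_j^{-2})$. The first two derivatives of $m$, $v_j$, $\omega_j$ and the coefficient in $M_0$ are bounded uniformly in $j$. The gradient of the $j$th term of (3.7) therefore has norm and Lipschitz constant $O(16^{-j}r_j^{-2})$. These bounds are summable, which proves (ii).

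If $p_j\le\frac12$, then $u_j=p_j$. For $u\le\frac12$, the function $m$ is $u$ times a positive $C^2$ function of $(v,\xi)$. This proves (iii).

For (iv), let the ball of radius $\varrho$ about the origin contain $\{\Psi\le9\}$ and the closed unit balls about $q_1,\dots,q_J$. Outside it, $M_0$ does not depend on $x$, and $u_j=6$ for $1\le j\le J$. The claim follows from $0\le m_v\le1/100$ and $\nabla v_j=2(x-q_j)/(1+\|x-q_j\|^2)^2$. □

The next result shows that there are no traps.

**Theorem 3.1.** *Every stationary point of $E$ outside $S\times\mathbb R$ satisfies $\partial_s^2E<0$. In particular, it is a strict saddle.*

**Proof.** Let $\Psi(x)>0$. Suppose first that $s\in[6j+4,6j+5]$ for some $j\ge0$, and write $\omega=\omega_{j+1}(s)$. Since $r_{j+1}\ge r_j/2$, concavity gives $\theta(p_{j+1})\le2\theta(p_j)$. Thus $M_{j+1}\le11M_j$ by (3.6). Both $\partial_sM_j$ and $\partial_sM_{j+1}$ are negative, by Lemma 3.1(ii) and the formula for $M_0$. Since $\omega'\ge0$,
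$$16^j\,\partial_sE=(1-\omega)\,\partial_sM_j+\frac\omega{16}\,\partial_sM_{j+1}+\omega'\Big(\frac{M_{j+1}}{16}-M_j\Big)<0 .$$
We also have $\partial_sE<0$ for $s\le4$.

By Lemma 3.1(ii), a stationary point must therefore have $s\in[6j,6j+3]$ for some $j\ge1$. Near such a point $E=16^{-j}M_j$, so Lemma 3.1(iii) applies. Under its second alternative, $u_j(x)\ge2$, and hence $x\ne q_j$ by (3.5). Then
$$\nabla_xE=16^{-j}m_v\nabla v_j(x)\ne0,$$
which contradicts stationarity. The first alternative is the assertion. □

To exclude escape to infinity, we consider the part of the $j$th barrier in which steepest descent increases $s$:
$$\Sigma_j:=\{(x,s): 6j+1\le s\le6j+3,\ \partial_sE(x,s)<0\}.$$

**Theorem 3.2.** *Suppose $S\neq\emptyset$. Then there are arbitrarily large $j$ such that every orbit of $E$ travels a length of at most $\frac12$ in $\Sigma_j$.*

**Proof.** By Lemma 2.3(i) and coercivity, there are $\eta,c>0$ and $\nu\in(0,1)$ such that
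$$\|\nabla\Psi\|\ge c\,\Psi^\nu\qquad\text{on }\{\Psi\le\eta\}.$$
Fix $z\in S$ and let $L$ be as in (2.1). By (3.4), there are arbitrarily large $j$ with
$$\|z-q_j\|\le r_j,\qquad 8Lr_j\le1,\qquad 3r_j\le\eta .$$
Consider such a $j$. If $\|x-q_j\|\le r_j$, then $p_j(x)\le4Lr_j\le\frac12$, so $\theta(p_j)=6\theta(p_j/6)$. Outside this ball, the cutoff in the definition of $u_j$ equals one. Consequently,
$$u_j=6\,\theta(p_j/6)\qquad\text{on all of }\mathbb R^n .$$

Let $(x,s)\in\Sigma_j$. Lemma 3.1(iv) gives $0<u_j(x)<3$. Hence $u_j=p_j$ near $x$, and $\Psi(x)<3r_j\le\eta$. Using Lemma 3.1(iv) again, together with $M_j\le1100\,p_j$, we obtain
$$\|\nabla M_j\|\ge\frac{\|\nabla\Psi\|}{600\,r_j}\ge\frac c{600}\,r_j^{\nu-1}p_j^\nu\ge c_1r_j^{\nu-1}M_j^\nu ,$$
where $c_1>0$ does not depend on $j$.

On $\Sigma_j$ we have $16^jE=M_j\in(0,1100]$. Thus the concave nondecreasing function
$$\varphi(e):=\frac{r_j^{1-\nu}}{c_1(1-\nu)}\,\min\{16^je,\,1200\}^{1-\nu}$$
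satisfies $\varphi'(E)\|\nabla E\|\ge1$ on $\Sigma_j$. Its supremum is $O(r_j^{1-\nu})$, which is at most $\frac14$ for large $j$. Lemma 2.4 completes the proof. □

## 4. Globally convergent neural networks

### 4.1. The first neural network

Our first network is steepest descent for the lifted energy. With $w=(x,s)\in\mathbb R^{n+1}$ and $\rho>0$, it reads
$$\frac{dw}{dt}=-\rho\nabla E(w),\qquad w(0)=w^0 . \tag{N1}$$
Let $\Lambda\ge1$ bound both $\|\nabla E\|$ and the Lipschitz constant of $\nabla E$. We also consider the discretization
$$w^{k+1}=w^k-h\nabla E(w^k),\qquad 0<h<1/\Lambda, \tag{4.1}$$
whose steps have length less than one.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold. The following statements are valid both for (N1) and for (4.1).*

(i) *If $S\ne\emptyset$, then every orbit converges.*

(ii) *If $S\neq\emptyset$, then every point of $S\times\mathbb R$ is Lyapunov stable. The initial states whose orbit converges to a point of $S\times\mathbb R$ form an open set with null complement.*

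(iii) *If an orbit converges to $(z,s^*)\in S\times\mathbb R$ and (2.4) holds at $z$, then it converges exponentially.*

(iv) *If $S=\emptyset$, then $s\to+\infty$ for almost every initial state.*

**Proof.** We first show that an orbit converges whenever $s$ is bounded above, say by $6J$. Since $\partial_sE\le0$ for $s\le5$, we always have $s\ge\min\{s^0,4\}$. Let $\varrho$ be as in Proposition 3.1(iv). When $\|x\|>\varrho$, the norm $\|x\|$ does not increase. For (N1), this follows from $\langle x,x-q_j\rangle>0$. For (4.1), it follows because $x^{k+1}$ is a convex combination of $x^k,q_1,\dots,q_J$. Hence the orbit is bounded, and it converges by Lemma 2.3(ii).

(i) Choose $j$ as in Theorem 3.2 with $6j+1>s^0$. To reach $s\ge6j+3$, a solution of (N1) would have to travel a length of at least $2$ in $\Sigma_j$. An orbit of (4.1) can enter the slab from the left only at some $s<6j+2$, so it would have to travel a length greater than $1$ in $\Sigma_j$. Both are impossible. Thus $s<6j+3$ forever, and the orbit converges.

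(ii) By Theorem 3.1, the limit is either a point of $S\times\mathbb R$ or a strict saddle. By Lemma 2.3(iii), the latter occurs only for a null set of initial states.

Let $w^*\in S\times\mathbb R$. By Lemma 2.3(i), $\|\nabla E\|\ge cE^\nu$ on every sufficiently small closed ball $B$ about $w^*$. Apply Lemma 2.4 with
$$\Sigma=B\cap\{E>0\},\qquad \varphi(e)=\frac{e^{1-\nu}}{c(1-\nu)},$$
and recall that the zeros of $E$ are stationary. An orbit starting close enough to $w^*$ cannot leave $B$, which proves stability. Its limit is a stationary point in $B$, and hence a zero of $E$. Openness now follows from continuous dependence on the initial state.

(iii) By Proposition 3.1(iii) and (2.4), near the limit we have
$$\|\nabla E\|\ge W\|\nabla\Psi\|-\Psi\|\nabla W\|\ge c_2\sqrt E$$
for some $c_2>0$. Hence eventually $\frac d{dt}E\le-\rho c_2^2E$ for (N1), and $E(w^{k+1})\le(1-hc_2^2/2)E(w^k)$ for (4.1). By Lemma 2.4, the distance to the limit is eventually at most $4\sqrt E/c_2$.

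(iv) All stationary points are strict saddles, so almost every orbit fails to converge. Along such an orbit $s$ is unbounded above, and (3.6) shows that $E$ decreases to zero. Since $\min\Psi>0$, the energy is bounded away from zero on each half-space $\{s\le6J\}$. Therefore $s\to+\infty$. □

Combining this theorem with Lemmas 2.1 and 2.2 gives our main result on complementarity problems.

**Corollary 4.1.** *Let $F$ be real analytic, or semialgebraic and $C^2$. Suppose that one of the following holds:*

(a) *$F$ is an $R_0$-function, $\mathrm{SOL}(F)\ne\emptyset$, and $R=\infty$;*

(b) *$R<\infty$ and $\mathrm{SOL}(F)$ meets $[0,R]^n$.*

*Let $E$ be the lifted energy of $\Psi_R$. Then, for an open set of initial states with null complement, the orbit of (N1) converges to a Lyapunov stable equilibrium $(z,s^*)$ with $z\in\mathrm{SOL}(F)$. The convergence is exponential if $F$ is affine, or if the error bound in Lemma 2.2(ii) holds at $z$. The same statements hold for (4.1).*

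**Remark 4.1.** A solvable linear complementarity problem has a solution at a vertex of its feasible set. For rational data, Cramer's rule therefore supplies a valid $R$ in advance. Corollary 4.1 thus gives exponential convergence from almost every initial state for every solvable rational linear complementarity problem, with no condition on the matrix.

**Remark 4.2.** The network retains the successful trajectories of classical steepest descent. Scale $\Psi$ so that $\Psi(x^0)\le\frac12$, and suppose that the solution of $\dot y=-\nabla\Psi(y)$, $y(0)=x^0$, converges to a point of $S$. It has finite length, and $\Psi=O(\|\nabla\Psi\|)$ near its limit, so $I:=\int_0^\infty\Psi(y)\,dt$ is finite. For $s\le4$ and $\Psi\le\frac12$, we have $E=a(s)\Psi(x)$ with $0<-a'\le a$. If $s^0<4-I$, then $s$ stays below $4$ along (N1), and $x$ traces the same curve as $y$.

### 4.2. The second neural network

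We now give up the gradient structure. In return, Assumption 2 and the exceptional null set disappear.

Let $\gamma:\mathbb R\to\mathbb R^n$ be a continuous curve that passes through every point at arbitrarily large parameter values. One may join Peano curves filling the cubes $[-k,k]^n$, $k\ge1$. Using a partition of unity, fix a smooth map $\Gamma:\mathbb R\times(0,\infty)\to\mathbb R^n$ with
$$\|\Gamma(s,r)-\gamma(s)\|\le r^2 .$$
The smoothing parameter $r$ is now a state variable. Put $\sigma:=\tau(\Psi(x)/r^2-1)$, and consider on $\mathbb R^n\times\mathbb R\times(0,\infty)$ the locally Lipschitz system
$$\begin{aligned}\dot x&=-(1-\sigma)\nabla\Psi(x)-\sigma\,\big(x-\Gamma(s,r)\big),\\ \dot s&=\sigma\,\big(r^2-\|x-\Gamma(s,r)\|\big)_+,\\ \dot r&=-r\dot s-(1-\sigma)\big(\Psi(x)+\|\nabla\Psi(x)\|\big).\end{aligned}\tag{N2}$$

**Theorem 4.2.** *Under Assumption 1, every trajectory of (N2) exists for all $t\ge0$. If $S\neq\emptyset$, then $x(t)$ converges to a point of $S$. If $S=\emptyset$, then $s(t)\to\infty$.*

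*In particular, with $\Psi=\Psi_\infty$, the component $x(t)$ converges to a solution from every initial state, for every solvable NCP with $F\in C^2$.*

**Proof.** Along a trajectory, $r$ and $re^s$ are nonincreasing, and $0\le\dot s\le(r^0)^2$. Moreover,
$$\dot x=-\sigma\,\big(x-\Gamma(s,r)\big)+g(t),\qquad\int\|g\|\,dt\le r^0, \tag{4.2}$$
where $g=-(1-\sigma)\nabla\Psi$. Thus $x$ is bounded as long as $s$ is bounded, and in particular on finite time intervals. When $\sigma<1$ we have $\Psi<2r^2$, so (2.1) gives $\dot r\ge-C'r$ on such intervals. Hence $r$ stays bounded away from zero on them, and the trajectory is global.

We claim that if $s$ is bounded, then $x(t)$ converges to a point of $S$. In this case $s$ and $r$ have limits $s_\infty$ and $r_\infty\ge0$, and $\Gamma(s,r)$ converges as well. If $\int_0^\infty\sigma\,dt=\infty$, then (4.2) shows that $x$ has the same limit as $\Gamma(s,r)$. Otherwise $\dot x$ is integrable. In both cases $x$ has a limit $x_\infty$.

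Suppose that $\Psi(x_\infty)>0$. If $r_\infty=0$, then eventually $\sigma=1$ and $re^s$ is constant, a contradiction. So $r_\infty>0$, and $(x_\infty,s_\infty,r_\infty)$ is an equilibrium. At this point $\dot r=0$ forces $\sigma=1$, and then $\dot x=0$ forces $x_\infty=\Gamma(s_\infty,r_\infty)$. But then $\dot s=r_\infty^2>0$, again a contradiction. This proves the claim, and with it the assertion for $S=\emptyset$.

Finally, let $z\in S$ and let $L$ be as in (2.1). Choose $s^*>s^0$ with $\gamma(s^*)=z$, so large that $\bar r:=r^0e^{s^0-s^*}$ satisfies $\bar r\le1$ and $4L\bar r^2<1$. Suppose that $s$ reaches $s^*$ for the first time at $t^*$. At that time $r\le\bar r$, and one of the following holds:

- $\|x-\Gamma(s,r)\|>r^2$;
- $\|x-z\|\le2r^2$, and hence $\Psi(x)\le4Lr^4<r^2$.

Either strict inequality persists near $t^*$ and gives $\dot s=0$ there. This contradicts the choice of $t^*$. Thus $s<s^*$ for all time, and the claim applies. □

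Near an equilibrium $(z,s,r)$ with $z\in S$ and $r>0$, we have $\sigma=0$. The $x$-equation of (N2) is then the classical network $\dot x=-\nabla\Psi(x)$.

## 5. Examples

The following examples show why the first network takes the form it does.

**Example 5.1** (*An extra neuron is necessary*). For $\varepsilon\in[0,1]$, let
$$F^\varepsilon(x)=\begin{pmatrix}1&2\\2&1\end{pmatrix}x-\begin{pmatrix}1\\2+\varepsilon\end{pmatrix}.$$
The matrix is strictly copositive, so $F^\varepsilon$ is an $R_0$-function. Checking the four complementary bases gives
$$\mathrm{SOL}(F^0)=\{(1,0),(0,2)\},\qquad \mathrm{SOL}(F^\varepsilon)=\{(0,2+\varepsilon)\}\quad(\varepsilon>0).$$
Put $z=(1,0)$. Consider any continuous energy $H(\varepsilon,x,y)\ge0$, with auxiliary variables $y$ in a closed set $U\subseteq\mathbb R^d$, $d\ge0$. Suppose that $H(0,x,y)=0$ only if $x\in\mathrm{SOL}(F^0)$, and that
$$Y:=\{y\in U:H(0,z,y)=0\}$$
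is nonempty and bounded. We show that for all small $\varepsilon>0$, descent on $H(\varepsilon,\cdot)$ fails on a nonempty relatively open set of initial states.

Let $K$ be the compact subset of $\mathbb R^2\times U$ on which $\max\{\|x-z\|,\operatorname{dist}(y,Y)\}=1$. On $K$ we have $H(0,\cdot)\ge3\kappa$ for some $\kappa>0$. For small $\varepsilon$, it follows that $H(\varepsilon,\cdot)\ge2\kappa$ on $K$, whereas $H(\varepsilon,\cdot)<\kappa$ near $\{z\}\times Y$. A descent path starting there cannot meet $K$. It keeps $\|x-z\|<1$ and never approaches the solution.

The case $d=0$ covers all merit functions in $x$ alone that depend continuously on the data. The case $U=[0,\infty)$, $Y=\{0\}$ covers the energy $\frac12\|\Phi_r(x)\|^2+\frac12\alpha^2r^2$ of the second network in [1], for every $\alpha>0$, whenever the smoothing extends continuously to $r=0$. A successful energy must therefore have an unbounded set of zeros above $z$. For $E$, this set is a line.

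**Example 5.2** (*The null set is necessary*). Apply (N1) to $F^0$. By the proof of Theorem 4.1(ii), the initial states attracted to each of the two solutions form disjoint nonempty open sets. They cannot cover the connected space $\mathbb R^3$, so some orbits converge to saddles. The second network avoids this obstruction because $r$ is allowed to tend to zero.

**Example 5.3** (*Smoothness cannot replace subanalyticity*). Let $n=1$ and $R=2$. Define $F(1)=0$ and
$$F(1+u)=\operatorname{sgn}(u)\,e^{-1/|u|}\big(\sin^2(1/u)+e^{-1/u^2}\big),\qquad u\ne0 .$$
Then $F\in C^\infty$ and $\mathrm{SOL}(F)=\{1\}$. Near any point $(1,s^*)$, the energy (3.7) lies between two positive multiples of $F^2$. A nonconstant trajectory of (N1) converging to this point would pass through $|u|=1/(k\pi)$ and later through $|u|=1/(k\pi+\pi/2)$, for all large $k$. Between these passages $|F|$ grows by a factor of at least $e^{k^2\pi^2-\pi/2}$, which is incompatible with the decrease of $E$. Hence no such trajectory exists. Theorem 4.2 still applies to this problem.

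## 6. Conclusions

We have shown that the $P_0$ property is not needed for almost global convergence of a steepest-descent network with $n+1$ neurons, the architecture used in [1]. For a solvable analytic NCP with the $R_0$ property, or with a known bound on one solution, the lifted energy has no spurious local minimizers and no escaping trajectories. For linear problems, convergence to a solution is exponential. Since Theorem 4.1 uses only Assumptions 1 and 2, it applies equally to any coercive real analytic objective whose minimum value is known.

These results give no bound on the time needed to approach a solution. The number of stages visited may be exponential in $n$, and the weights $16^{-j}$ slow the later stages further. It remains open whether the fixed grid can be replaced by trial points adapted to the problem while keeping the gradient structure. It is also open whether a gradient network with finitely many extra neurons can dispense with coercivity, as (N2) does.
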